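# Worst-Case Limits on Separating Sampler Drift from Learning Error in Self-Distilled Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a masked diffusion model is retrained on its own parallel samples, part of the resulting change would occur even under perfect learning. Han (2026) separates this *drift* from learning error in small models by enumerating their conditionals. We show that, in the worst case, the enumeration cannot be avoided. We consider random remasking with $n\ge2$ tokens per step, length $L\ge2n$, vocabulary size $m$ and exact conditionals of the base model, and we read out the probability of an end token. Estimating the drift of one round to a small constant accuracy takes $O(L)$ forward passes. For two rounds it takes $\Theta(m^{L-n-1})$, for fixed $L$ and any fixed fraction of real data below one. With the model given as a circuit, the problem is NP-hard under randomized reductions, already for $m=10$.

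Without real data and for large vocabularies, $m^{\Omega(L)}$ passes are needed even if all well-fitted students have nearly the same drift. In that setting, one prediction of a well-fitted student costs $m^{(1/4+o(1))L}$ teacher calls in the worst case. If neither round strongly amplifies rare sequences, polynomially many passes suffice.

## 1 Introduction

A masked diffusion model fills several positions in one step and ignores the dependence among them. Its samples therefore do not follow the distribution its conditionals describe. When these samples train the next model, the discrepancy is passed on, together with whatever error training adds.

Han (2026) made the distinction precise. Perfect learning defines a chain of distributions, the change along that chain is the sampler's drift, and an exact identity assigns the remaining change to learning error and its later effects. Han evaluates this identity for short binary sequences. For LLaDA and Dream it is set aside as infeasible, in favour of a comparison between sequential and parallel samples of the trained model.

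No lower bound accompanies that decision, and there is reason to hope for a better estimator. The base model answers conditional queries in any order, which gives the exact probability of every partial sequence. Moreover, the quantity wanted is a single probability, to constant accuracy. We determine how much this access helps. Our contributions, all for random remasking and worst-case data:

- *The exact exponent of the second round* (Section 3). Estimating the drift of two rounds takes $\Theta(m^{L-n-1})$ passes at fixed $L$. The bound persists when the trained model is known completely and fits its training distribution arbitrarily well.
- *Hardness of a well-conditioned drift* (Section 4.1). Without real data, and with a polynomially large vocabulary, $m^{\Omega(L)}$ passes are needed even when a small training loss determines the drift.
- *The cost of approximating perfect learning* (Section 4.2). For large $m$ and no real data, the number of teacher calls has exponent $L/4$, up to lower-order terms.
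- *An efficient estimator* (Section 4.3). Without real data, bounded amplification in both rounds makes the cost polynomial and independent of $m$.

## 2 Setup

**Random remasking.** Sequences lie in $\mathcal X^L$, with $|\mathcal X|=m$, $L=Kn$ and $n,K\ge2$. The schedule $G$ is a uniformly random ordered partition of $[L]$ into groups of size $n$. Let $V_i$ be the union of the groups preceding that of $i$. A *table* $Q$ has a *row* $Q_i(\cdot\mid x_V)$ for each context $x_V$ and each $i\notin V$. Decoding with it gives
$$S_G[Q](x)=\prod_iQ_i(x_i\mid x_{V_i}),\qquad S[Q]=\mathbb E_G\,S_G[Q].$$
For the table $\operatorname{cond}(q)$ of a distribution $q$, we write $\operatorname{proj}_Gq$ and $S(q)$. One block of the block sampler in Han's experiments is the case $L=32$, $n=4$.

**Drift and learning error.** The base model, or *teacher*, is a full-support distribution $p$. With a fraction $\lambda\in[0,1)$ of real data, perfect learning gives
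$$q_0=p,\qquad q_{t+1}=\lambda p+(1-\lambda)S(q_t).$$
Let $\psi(q)$ be the probability that a sequence contains the end token E. The drift is $\mathcal A_t=\psi(q_t)-\psi(p)$.

A *student* $Q$ trained on $q_1$ produces $\hat q_2=\lambda p+(1-\lambda)S[Q]$. Since the teacher is exact, the response term of Han's three-term split vanishes, and the split reads
$$\psi(\hat q_2)-\psi(p)=\mathcal A_2+\mathcal B_2,\qquad \mathcal B_2=\psi(\hat q_2)-\psi(q_2).\tag{1}$$
Thus the learning error $\mathcal B_2$ of the first trained model already involves two rounds of the map.

**Forward passes.** A pass at $x_V$ returns the exact rows of $p$ for all $i\notin V$. Algorithms may be randomized and adaptive, with unlimited computation, and must succeed with probability $2/3$. A sample of $p$ or of $q_1$ costs at most $L$ passes. Hence $O(L/\varepsilon^2)$ passes estimate $\mathcal A_1$ within $\varepsilon$.

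## 3 What the second round costs

### 3.1 Similar teachers with different drifts

For an integer $r\ge2$, put
$$\gamma=(1-\lambda)(1-r^{1-n})(1-1/K),$$
$$g=(1-\lambda)\bigl[1-r(1-\gamma+\gamma/r)^n+(r-1)(1-\gamma)^n\bigr].$$
The bracket is the probability of seeing two different colours in $n$ independent draws, when each of $r$ colours has probability $\gamma/r$. Considering only the first two draws gives $g\ge(1-\lambda)^3/32$.

**Theorem 3.1 (Hidden drift).** *Let $M=\lfloor m/2\rfloor-r-1\ge1$ and $\varepsilon>0$. There are full-support teachers $p^\circ$ and $p^z$, $z\in[M]^L$, with the following properties.*

*(a) For every $z$, $\psi(p^z)=\psi(p^\circ)\le\varepsilon$. Also $\psi(q_1^\circ)$, $\psi(q_1^z)$ and $\operatorname{TV}(q_1^\circ,q_1^z)$ are at most $\varepsilon$.*

*(b) For every $z$, $\mathcal A_2^\circ-\mathcal A_2^z\ge g-\varepsilon$.*

*(c) For uniform $z$, an algorithm making $N$ passes receives identical answers from $p^\circ$ and $p^z$, except with probability $N/M^{L-n-1}$.*

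The construction makes the two rounds carry out a search. Most outputs of the first round are filled with one random colour. A small fraction instead try a random string on the first $L-n$ decoded positions. If that string matches $z$, the last step can write different colours side by side.

The second round draws its first $n$ tokens independently, so it often begins with different colours. Conditioning on them selects the successful trials, and the sampler writes out $z$. Under $p^\circ$ there is no $z$, and a much rarer trial made of end tokens is selected instead. A cancellation between signs hides $z$ from exact queries (proofs: Appendix A).

### 3.2 The exponent is exact

**Theorem 3.2 (Query complexity).** *Let $m\ge10$ and $0<\varepsilon\le(1-\lambda)^3/100$. The least number $N^*$ of passes that estimates $\mathcal A_2$ within $\varepsilon$ for every full-support teacher satisfies*
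$$\tfrac13\bigl(\lfloor m/2\rfloor-3\bigr)^{L-n-1}\ \le\ N^*\ \le\ O(\varepsilon^{-2})\,\bigl(nL+2^n(m+1)^{L-n-1}\bigr).$$

Access to the model's description does not remove the difficulty.

**Theorem 3.3 (Circuits).** *Fix $n\ge2$, $\lambda<1$ and $m=10$. Suppose a randomized polynomial-time algorithm estimates $\mathcal A_2$ within $(1-\lambda)^3/200$ from any circuit that computes the exact rational rows of a full-support teacher. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

### 3.3 The student does not reveal the split

**Corollary 3.4 (Attribution).** *In Theorem 3.1, take the student $Q=\operatorname{cond}(q_1^\circ)$. Under each teacher, its sequential samples are within $\varepsilon$ of its training distribution in total variation, and the left side of (1) is the same. Yet $\mathcal B_2^\circ=0$ and $\mathcal B_2^z\ge g-\varepsilon$. A test that knows $Q$ needs at least $M^{L-n-1}/3$ passes to distinguish these cases.*

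This follows from (1) and Theorem 3.1, because $Q$ does not depend on $z$.

For example, take $L=32$, $n=4$, LLaDA's vocabulary size $m=126{,}349$, $\lambda=0$ and $r=100$. Then $g>0.99$. For small $\varepsilon$, the student's parallel samples contain E with probability above $0.99$, although its training data almost never do. Under $p^\circ$ this is entirely drift. Under $p^z$ the drift is below $0.01$. Distinguishing the two takes more than $10^{129}$ passes.

Han's sample-based split assigns almost the whole change to the student's parallel step under both teachers. That describes the student correctly, but it does not determine the terms of (1).

## 4 When fitting the data determines the drift

In Section 3 the drift depends on rows that the training loss hardly sees. We now remove this feature. Throughout this section $\lambda=0$ (proofs: Appendices B and C).

### 4.1 A well-conditioned drift is still hard

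Define the *row error* of a table on $q$ by $\operatorname{err}(Q;q)=\mathbb E_G\,e_G(Q;q)$, where
$$e_G(Q;q)=\sum_i\mathbb E_{x\sim q}\operatorname{TV}\bigl(q(x_i=\cdot\mid x_{V_i}),\,Q_i(\cdot\mid x_{V_i})\bigr).$$
By Pinsker's inequality, a total excess cross-entropy $\mathcal E$ on these contexts gives row error at most $\sqrt{L\mathcal E/2}$.

For $\Lambda\ge1$, call $q$ *$(\Lambda,\eta)$-tame* if
$$\mathbb P_{G,\ x\sim\operatorname{proj}_Gq}\bigl(\operatorname{proj}_Gq(x)>\Lambda\,q(x)\bigr)\le\eta .$$
That is, the sampler seldom produces a sequence whose probability it has amplified by more than $\Lambda$.

**Lemma 4.1 (Stability).** *If a full-support $q$ is $(\Lambda,\eta)$-tame, then $\operatorname{TV}(S(q),S[Q])\le\eta+\Lambda\operatorname{err}(Q;q)$ for every table $Q$.*

So when $q_1$ is tame, every well-fitted student has small $|\mathcal B_2|$.

**Theorem 4.2 (Hardness with a tame second round).** *For every $n\ge2$ and $\varepsilon\in(0,\frac12)$ there are constants $\Lambda,L_0,c>0$ such that the following holds for $L\ge L_0$ and $m\ge L^{1/c}$. Among full-support teachers for which $q_1$ is $(\Lambda,\varepsilon)$-tame and $|\mathcal A_1|\le\varepsilon$, distinguishing $|\mathcal A_2|\le\varepsilon$ from $\mathcal A_2\ge1-\varepsilon$ takes at least $m^{cL}$ passes.*

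Here the first round mostly writes words of a random code. The second round leaves the code at a step determined by the code's size. It then follows a component of $q_1$ that has constant weight and emits E at a low rate. The drift therefore measures the size of the code, which queries to the teacher cannot detect until they produce a collision.

### 4.2 The cost of a well-fitted student

An *$N$-call student* is a randomized procedure that receives $(i,x_V)$, makes at most $N$ passes of the teacher and returns a token. The laws of these tokens form its table.

**Theorem 4.3 (Exponent one quarter).**

*(a) Let $\varepsilon\in(0,1)$ and $m\ge4L^2/\varepsilon$. There is an $N$-call student with*
$$N\le L!\;m^{L/4+\sqrt{2L\log(4L/\varepsilon)}+2}$$
*whose row error on $q_1$ is at most $\varepsilon$ for every full-support teacher.*

*(b) Let $K\ge3$, and let $m$ be sufficiently large in terms of $L$. Every student with $N\le m^{L/4-\sqrt L-n-2}$ has row error at least $\frac12$ on $q_1$ for some full-support teacher.*

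For fixed $n$, the exponent is thus $(1/4+o(1))L$, when $m\to\infty$ first and then $L\to\infty$.

Part (b) also bounds the expected row error of any model trained with $N$ teacher passes, including those that generate its training set. Rerunning the training at each call gives an $N$-call student, and the row error is convex in the table.

### 4.3 Two tame rounds

**Theorem 4.4 (An efficient estimator).** *Suppose $p$ is $(\Lambda_0,\eta_0)$-tame and $q_1$ is $(\Lambda_1,\eta_1)$-tame. For $\varepsilon\in(0,1)$, $O(\Lambda_0\Lambda_1L^3/\varepsilon^3)$ passes estimate $\mathcal A_2$ within $\varepsilon+\eta_1+L\Lambda_1\eta_0$.*

The estimator needs no training. To draw from a row of $q_1$, it samples completions $x$ from $p$, gives each a fresh schedule $H$, and resamples with weights $\operatorname{proj}_Hp(x)/p(x)$. Samples of a trained model then give $\mathcal B_2$ through (1).

## 5 Related work

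**Self-distillation.** The closest work is Han (2026), from which we take the map, the split and the readout. That paper shows that a parallel step can make a rare context common, and that $S$ is discontinuous at distributions without full support. Our colours adapt its copy-plus-rare-trigger family. Those examples show sensitivity to rare rows, but give no lower bound against an algorithm that can query such rows exactly. We know of no earlier query lower bound for the drift.

**One pass with a conditional oracle.** Anari, Gao and Rubinstein (2024), Chen, Cong and Li (2025) and Chen and Wang (2026) prove lower bounds for sampling with conditional oracles. We borrow from this literature the use of codes whose conditionals change abruptly at one context size. Its bounds concern sampling $p$, for which $L$ exact passes always suffice. We also use the random-order error bound of Lavenant and Zanella (2025).

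**Hard conditionals.** Kim et al. (2025) give data for which some masked prediction problems are computationally hard. Vergari et al. (2021) show that operations such as products can make tractable circuits intractable. Here every conditional of the teacher is available, and the decoding rule creates the difficulty.

Several tools are classical: search by conditioning on a rare event (Han, Hemaspaandra and Thierauf, 1997), parity as a way to hide from marginals, the birthday bound for entropy estimation (Batu et al., 2005), and importance resampling (Rubin, 1987).

## 6 Limitations and conclusion

**Limitations.** The hard teachers are constructed and have exponentially small conditionals. We do not claim that pretrained models resemble them, nor that they are tame. The results cover random remasking and the second round. The bounds of Theorem 3.2 differ by a factor exponential in $L$, though independent of $m$. For a tame second round and large $m$, Theorems 4.2 and 4.3(a) with Lemma 4.1 leave the exponent between $cL$ and $(1/4+o(1))L$.

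**Conclusion.** Han's exact split has no efficient general extension to large models, even for the first trained student. An efficient estimator needs an assumption on the data, and bounded amplification in both rounds is one that suffices.

## Appendix A. Proofs for Section 3

### A.1 Signed tokens

Given a set of *letters*, we place two *signed* tokens $a^+,a^-$ in the vocabulary for each letter $a$. All other tokens are *unsigned*. For a function $W$ on sequences, $W(x_V)$ denotes its sum over the completions of $x_V$.

Fix $d$. A *list* $T$ has one entry $T_{D,y}$ for each set $D$ of $d$ positions and each string $y$ of letters on $D$. The entry is a $[0,1]$-valued function of unsigned strings on $\bar D=[L]\setminus D$. If the signed tokens of $x$ occupy exactly such a set $D$ and have letters $y$, put
$$\Delta_T(x)=(-1)^{\#\{\text{minus tokens of }x\}}\,T_{D,y}(x_{\bar D}).$$
Otherwise put $\Delta_T(x)=0$.

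**Lemma A.1.** *$\Delta_T(x_V)=0$ unless $x_V$ has exactly $d$ signed tokens. In that case it depends only on the entry given by their positions and letters.*

*Proof.* With more than $d$ signed tokens, every completion has value zero. With fewer, every completion of nonzero value has a signed token outside $V$. Flipping the leftmost such sign is an involution that negates the value. With exactly $d$, only completions by unsigned tokens contribute. ∎

### A.2 Proof of Theorem 3.1

**The teachers.** Let $d=L-n$, use the letters $0,\dots,M$, and let $\mathrm E=0^+$. The $m'=m-2M-2\ge2r$ unsigned tokens include *seeds* $s_1,\dots,s_r$ and *colours* $t_1,\dots,t_r$. For $\beta,\delta\in(0,1)$, define the following functions on sequences.

- $P_0$ is the uniform law on the $r$ constant sequences of seeds.
- $P_1$ is the indicator of the sequences that have exactly $n$ seeds, not all equal, and the colour $t_a$ everywhere else, where $s_a$ is the leftmost seed.
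- $U(x)=\delta^{j}$ if $x$ has $j$ unsigned tokens and fewer than $d$ plus tokens. With at least $d$ plus tokens, $U(x)=\delta^{j+n+1}$.
- For $z\in\{0,\dots,M\}^L$, $\Delta_z$ is $\Delta_T$ for the constant entries $T_{D,y}=\mathbf 1[y=z_D]$.

Write $\mathbf 0$ for the all-zero string, and let $p^\circ$ and $p^z$, $z\in[M]^L$, be proportional to
$$W^\circ=P_0+\delta P_1+\beta U+\beta^2\delta^{n+1}\Delta_{\mathbf 0},\qquad W^z=W^\circ+\beta\delta^{n+1}\Delta_z .$$
The supports of $\Delta_{\mathbf 0}$ and $\Delta_z$ are disjoint, and $U=\delta^n$ wherever either is negative. So all weights are positive. Since $\Delta_z$ sums to zero and vanishes on sequences containing E, the normalizing constants agree and $\psi(p^z)=\psi(p^\circ)$.

**Part (c).** By Lemma A.1, a pass distinguishes $p^z$ from $p^\circ$ only if its context has at least $d-1$ signed tokens, all with the letters of $z$. For a fixed context this has probability at most $M^{-(d-1)}$. Fix the algorithm's randomness and take a union bound along its run on $p^\circ$.

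Lemma A.1 also gives
$$q_1^z(x)=q_1^\circ(x)\quad\text{if $x$ has more than $n$ unsigned tokens},\tag{2}$$
because $q_1(x)$ is a function of the marginals $p(x_V)$, and no restriction of such an $x$ has $d$ signed tokens.

**The first round.** We let $\delta\to0$ and afterwards $\beta\to0$. Each row is a bounded rational function of $\delta$, so it converges. Hence $q_1$ converges to a law $\bar q$ as $\delta\to0$.

In this limit $p$ is a mixture of $P_0$ and, with weight $O(\beta)$, a law on fully signed sequences. Each token of the first step is therefore a uniform seed or, with probability $O(\beta)$, a signed token. There are three cases.

1. *The first step gives equal seeds.* Then $P_0$ dominates, and the output is constant.
2. *It gives seeds that are not all equal.* The unique completion counted by $P_1$ has weight at least $\delta$. All others together have weight $O(\delta^n)$. Since $n\ge2$, that completion is the output.
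3. *It gives a signed token, and $j<n$ seeds.* While the context has fewer than $d$ plus tokens, its leading weight has order $\delta^j$. This weight is spread equally over the completions by signed tokens with fewer than $d$ plus tokens in total. So only signed tokens are added, with probabilities that depend neither on the letters nor on $z$.

In case 3, the last step can start with $d$ plus tokens. Indeed, every earlier context has at most $d-n\le d-2$ tokens, so a further plus token has positive limiting probability. Each all-plus context $y_D^+$ with $|D|=d$ is thus reached with the same probability $\varpi>0$, under every teacher.

At this context, divide the weights by $\beta\delta^{n+1}$. They tend to $1$ on signed completions, to $0$ on mixed ones, and to $\tau$ on unsigned ones, where
$$\tau=\begin{cases}\beta&\text{if }y=\mathbf 0_D,\\ 1&\text{if the teacher is }p^z\text{ and }y=z_D,\\ 0&\text{otherwise.}\end{cases}$$
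Each remaining position then receives a given unsigned token with probability
$$\phi(\tau)=\frac{\tau\,(m')^{n-1}}{\tau\,(m')^n+(2M+2)^n}.$$
Consequently, the sequences in the support of $\bar q$ with at least $n$ unsigned tokens are those counted by $P_0$ or $P_1$, and those of the form $(y_D^+,c)$ with $c$ an unsigned string on $\bar D$. The latter have mass
$$\bar q(y_D^+,c)=(1-\lambda)\,\varpi\,\phi(\tau)^n.\tag{3}$$

As $\beta\to0$, under every teacher,
$$\bar q\to\rho=(1-\kappa)P_0+\kappa\bar P_1,\qquad\kappa=(1-\lambda)(1-r^{1-n}),$$
where $\bar P_1$ is $P_1$ normalized. Also $p\to P_0$. Neither limit produces E, which proves (a) for small $\beta$ and then small $\delta$.

**The second round.** In the iterated limit, the first group is filled with independent draws from the marginals of $\rho$. Call the resulting unsigned context $c$, and let $D$ be the remaining positions.

Suppose $\rho(c)>0$. The rows at $c$ converge to those of $\rho$ under both teachers. So the second step has the same limiting law, and it brings the number of unsigned tokens to $2n$. By (2), all later rows then agree exactly. Such contexts contribute nothing to the limiting difference in $\psi$.

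Suppose $\rho(c)=0$. Then (3) describes all completions of $c$ under $\bar q$. Under $p^\circ$, the only one consists of end tokens. Under $p^z$, the completion $z_D^+$, which contains no E, has conditional probability
$$\frac{\phi(1)^n}{\phi(1)^n+\phi(\beta)^n}\longrightarrow1.$$
A completion of conditional probability at least $1-\xi$ is produced with probability at least $(1-\xi)^L$, since each row along it gives its token probability at least $1-\xi$. So the probability of E given $c$ tends to $1$ under $p^\circ$ and to $0$ under $p^z$.

Each colour has marginal probability $\gamma/r$ under $\rho$, and $\rho(c)=0$ whenever $c$ contains two different colours. Therefore
$$\psi(q_2^\circ)-\psi(q_2^z)\to(1-\lambda)\,\mathbb P(\rho(c)=0)\ge g.$$
There are finitely many $z$, so one choice of $\beta,\delta$ gives (a) and (b) for all of them. ∎

### A.3 Proof of Theorem 3.2

For the lower bound, take $r=2$ in Theorem 3.1. Since $2\varepsilon<g$, we can make every gap $\mathcal A_2^\circ-\mathcal A_2^z$ exceed $2\varepsilon$. An estimator then distinguishes $p^\circ$ from $p^z$ with advantage $1/3$, and part (c) applies.

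For the upper bound, it suffices to sample $S(q_1)$ exactly. Draw $G$, and fill its first group $G_1$ with one coordinate from each of $n$ independent samples of $q_1$. This costs at most $nL$ passes and gives a context $c$.

Let $j$ be the largest position outside $G_1$. Query every context that leaves $j$ masked and agrees with $c$ wherever it is defined on $G_1$. There are $2^n(m+1)^{L-n-1}$ of them.

For any completion $x$ of $c$ and any $V$, the chain rule now gives $p(x_V)$, taking $j$ last if $j\in V$. These marginals determine $q_1(x)$ for every completion of $c$, hence every row needed in the remaining steps. Averaging over $O(\varepsilon^{-2})$ samples of $q_2$ and of $p$ finishes the proof. ∎

### A.4 Proof of Theorem 3.3

Valiant and Vazirani (1986) show that $\mathsf{NP}\subseteq\mathsf{BPP}$ if uniquely satisfiable formulas can be distinguished from unsatisfiable ones in randomized polynomial time. Let $\chi$ be a formula of either kind. Pad it with forced variables so that its number $d$ of variables is a large multiple of $n$, and set $L=d+n$.

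Use the construction with $M=r=2$. Replace $\Delta_z$ by $\Delta_T$, where $T_{D,y}=1$ if $y\in\{1,2\}^D$, read from left to right, satisfies $\chi$, and $T_{D,y}=0$ otherwise. An unsatisfiable formula gives $p^\circ$. A uniquely satisfiable one gives exactly one string of nonzero letters for each $D$, which is all that the proof of (b) used.

Take $\beta=2^{-L^2}$ and $\delta=2^{-L^3}$. Each $W(x_V)$ is a polynomial in $\delta$ of degree $O(L)$, whose coefficients are integer multiples of $\beta^2$ of size $2^{O(L)}$. So each row, and hence $q_1$, is within $2^{O(L^2)}\delta$ of its limit.

The analysis of the second round conditions on $c$, and (3) gives $\bar q(c)\ge2^{-O(L^2)}$. The errors from the first limit therefore remain $2^{O(L^2)}\delta$. Those from the second limit are $2^{O(L)}\beta$, since positive values of $\rho(c)$ are at least $2^{-O(L)}$. Thus the gap is at least $(1-\lambda)^3/32-o(1)$.

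All marginals can be computed exactly in polynomial time. The supports of $P_0$ and $P_1$ have polynomial size. The marginals of $U$ are multinomial sums over the numbers of plus and unsigned tokens. By Lemma A.1, a marginal of $\Delta_T$ needs at most one evaluation of $\chi$.

Run the estimator, amplified by repetition, on this teacher and on $p^\circ$. The estimates differ by at most $(1-\lambda)^3/100$ if $\chi$ is unsatisfiable, and by more than $(1-\lambda)^3/50$ otherwise. ∎

## Appendix B. Stability and upper bounds: proofs for Section 4

### B.1 Proof of Lemma 4.1

Fix $G$. On the support of $q$, define
$$a(x)=\prod_i\min\Bigl\{1,\frac{Q_i(x_i\mid x_{V_i})}{q(x_i\mid x_{V_i})}\Bigr\}.$$
Then $S_G[Q]\ge a\operatorname{proj}_Gq$. The inequality $1-\prod_ia_i\le\sum_i(1-a_i)$ for $a_i\in[0,1]$ gives $\mathbb E_q(1-a)\le e_G(Q;q)$.

It follows that $\operatorname{TV}(\operatorname{proj}_Gq,S_G[Q])\le\mathbb E_{\operatorname{proj}_Gq}(1-a)$. Split this expectation according to whether $\operatorname{proj}_Gq>\Lambda q$, and average over $G$. ∎

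For any $q$, with or without full support, the measure $a\min(q,\operatorname{proj}_Gq)$ lies below both $q$ and $S_G[Q]$. Bounding its mass gives
$$\operatorname{TV}(q,S_G[Q])\le\operatorname{TV}(q,\operatorname{proj}_Gq)+e_G(Q;q).\tag{4}$$

### B.2 Resampling

Let a target law $\pi$ have density $w$ with respect to a proposal law. Draw $R$ independent proposals and select one with probability proportional to $w$, which need only be known up to a constant. By Jensen's inequality, the output law satisfies
$$\hat\pi(y)=R\,\pi(y)\,\mathbb E\frac1{w(y)+w(Y_2)+\dots+w(Y_R)}\ge\frac{R\,\pi(y)}{w(y)+R-1}.$$
Hence
$$\operatorname{TV}(\pi,\hat\pi)\le\mathbb E_\pi\min(1,w/R).\tag{5}$$
Below, $H$ is a uniform schedule and $x\sim\operatorname{proj}_Hp$. The target is the law of $(H,x)$ given $x_V$. Its coordinate $x_i$ follows the required row of $q_1$.

**Proof of Theorem 4.4.** Propose a uniform $H$ and $x\sim p(\cdot\mid x_V)$. Then
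$$w=\frac{\operatorname{proj}_Hp(x)}{p(x)}\cdot\frac{p(x_V)}{q_1(x_V)}.$$
A proposal and the first factor cost $O(L)$ passes. The second factor is constant given the context, and has mean $1$ for $x_V\sim q_1$. By (5), the student has row error at most $L(\eta_0+\Lambda_0/R)$.

Take $R=\lceil2L\Lambda_0\Lambda_1/\varepsilon\rceil$. By Lemma 4.1, its parallel samples are within $\varepsilon/2+\eta_1+L\Lambda_1\eta_0$ of $q_2$ in total variation. Each costs $O(L^2R)$ passes, and $O(\varepsilon^{-2})$ samples suffice. ∎

**Proof of Theorem 4.3(a).** Propose by running the teacher's sampler with a uniform $H$, writing the prescribed token whenever a position of $V$ comes up. This costs $K$ passes. Let $\ell_i$ be minus the logarithm of the probability of $x_i$ in the row used at $i$. Then
$$w=e^{-\sum_{i\in V}\ell_i}/q_1(x_V).$$

At a given step in the definition of the row error, $V$ is a uniform set of some fixed size $\alpha L$, independent of $(H,x)$. Put $\xi=\varepsilon/(4L)$ and $s=\sqrt{2L\log(1/\xi)}$. We discard three events, each of probability at most $\xi$.

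1. $q_1(x_V)<\xi m^{-\alpha L}$.
2. Some $\ell_i$ exceeds $2\log m$. This has probability at most $L/m\le\xi$.
3. All $\ell_i\le2\log m$, but $\alpha\sum_i\ell_i-\sum_{i\in V}\ell_i>s\log m$.

For the third we use Hoeffding (1963): a sum of $v$ draws without replacement from numbers in $[0,b]$ falls $t$ below its mean with probability at most $e^{-2t^2/(vb^2)}$.

There are at most $L!$ schedules, so $q_1(x_V)\ge q_1(x)\ge e^{-\sum_i\ell_i}/L!$. Outside the discarded events we therefore have both
$$w\le L!\,e^{\sum_{i\notin V}\ell_i}\qquad\text{and}\qquad w\le\xi^{-1}m^{\alpha L}e^{-\sum_{i\in V}\ell_i}.$$
Their geometric mean, with weights $\alpha$ and $1-\alpha$, gives
$$w\le L!\,\xi^{-1}m^{\alpha(1-\alpha)L+s}\le L!\,\xi^{-1}m^{L/4+s}.$$
With $R=\lceil L!\,\xi^{-2}m^{L/4+s}\rceil$, (5) bounds the row error by $4\xi L=\varepsilon$. Finally $KR\le L!\,m^{L/4+s+2}$, because $m\ge L/\xi$. ∎

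## Appendix C. Lower bounds: proofs for Section 4

We use Reed–Solomon codes of length $L$ over fields with at least $L$ elements. In such a code of dimension $j$, any values on any $j$ positions extend to exactly one codeword.

### C.1 One round can implement any list

Let the letters form a field $\mathbb F$ with $|\mathbb F|\ge L$, and let $d$ be a multiple of $n$ with $n\le d<L$. Suppose every entry of the list $T$ is a product probability law. Let $q_T$ be the following law: choose $(D,y)$ uniformly, write $y^+$ on $D$, and fill $\bar D$ from $T_{D,y}$.

**Lemma C.1 (Embedding).** *For any finite family of such lists there are full-support teachers $p_T$ such that:*

- *$\operatorname{TV}(S(p_T),q_T)\le2/|\mathbb F|$;*
- *a sample of $p_T$ contains an unsigned token with probability at most $1/|\mathbb F|$;*
- *one procedure, common to the family, answers any pass by looking up at most $L|\mathbb F|$ entries of $T$.*

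*Proof.* Let $P$ be uniform on a Reed–Solomon code of dimension $d-1$, written in plus tokens. Let $I$ indicate the sequences with fewer than $d$ plus tokens. For $\delta\in(0,1)$, put
$$p_T\propto P+\delta I+\delta^2\Delta_T+\delta^3 .$$
This is positive, because $I=1$ wherever $\Delta_T<0$. The third claim follows from Lemma A.1. As $\delta\to0$ we have $p_T\to P$, which gives the second.

The first $d$ tokens are drawn at contexts of size at most $d-2$, so in the limit they are independent uniform plus tokens. With probability $1-1/|\mathbb F|$ they extend to no codeword. Then $P$ and $I$ vanish on all completions, and the conditional law tends to $T_{D,y}$. That law is a product, so the sampler reproduces it. One small $\delta$ serves the whole family. ∎

### C.2 Proof of Theorem 4.3(b)

Take $F=|\mathbb F|$ to be a power of two in $(m/6,m/3]$, and let $d=n\lfloor K/2\rfloor$. Let each $T_{D,y}$ be the point mass at an independent uniform string over a fixed set of $F$ unsigned tokens. Consider the first position $i$ of the group whose context $V$ has size $d+n$. This is one term of the row error. All limits are as $m\to\infty$, so we may draw $x$ from $q_T$ instead of $q_1$ at a cost of $o(1)$. Let $(D,y)$ be the pair that generates $x$.

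*The context determines $x_i$.* Put $s=|D\cap V|$. At most $2^LF^{d-s}$ other pairs are compatible with the signed part of $x_V$. Each matches its unsigned part with probability $F^{-(d+n-s)}$. So $(D,y)$ is the only compatible pair, except with probability $2^LF^{-n}$. The true row therefore puts expected mass $1-o(1)$ on $x_i$.

*The student cannot find $x_i$.* Obtain $T'$ by resampling the entry $(D,y)$. Given $D$ and $G$, the pair $(x_V,T')$ is independent of $(y_{D\setminus V},x_i)$. Run the student on $p_{T'}$. It outputs $x_i$ with probability at most $1/F$, and looks up $(D,y)$ with probability at most $NLF^{1-|D\setminus V|}$. Without that lookup, its run on $p_T$ is identical.

The hypergeometric variable $|D\setminus V|$ has mean $d(L-d-n)/L\ge L/4-n$ and variance at most $L/8$. By Chebyshev's inequality, it is at least $L/4-n-\sqrt L$ with probability at least $7/8$. In that case the lookup has probability at most $L6^L/F=o(1)$.

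The student thus outputs $x_i$ with probability at most $1/8+o(1)$. Its row error, averaged over $T$, is at least $7/8-o(1)$. ∎

### C.3 Proof of Theorem 4.2

**Parameters.** Let $\xi\le\varepsilon/10$ be a power of $\frac12$, and put $\theta=\xi^2$. With $h$ the binary entropy, choose $\beta\in(0,\frac18]$ such that
$$(n-1)\bigl(h(\beta)+\beta\log(1/\theta)\bigr)\le2\xi^2 .$$
Put $d=n\lfloor\beta K\rfloor$, $b=\lceil8/(\beta\theta)\rceil$ and $c=1/(30(b+1))$. Let $M$ be the largest power of four with $3M^{b+1}\le m$.

For large $L$, we have $d\ge\beta L/2$ and $M\ge m^{1/(3b+3)}\ge L^{10}$. Hence $m^{cL}\le M^{L/10}$. Asymptotic notation below refers to $L\to\infty$, uniformly in $m\ge L^{1/c}$.

Let $\mathbb K$ be the field with $M$ elements. Identify $\mathbb F$, of size $M^{b+1}$, with the set $\mathbb K\times\mathbb K^b$. A letter $y_i=(a_i,u_i)$ then has a *symbol* $a_i$ and a *key* $u_i$. The unsigned tokens include E and the elements of $\mathbb K$, which are their own symbols. Fix $\Sigma\subset\mathbb K^b$ of density $\theta$, and call $(D,y)$ *flagged* if $\sum_{i\in D}u_i\in\Sigma$.

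**Two random lists.** The *early* list has $k=n\lfloor K/2\rfloor$, and the *late* list has $k=n\lfloor(1-\theta)K\rfloor$. Let $\mathcal R\subset\mathbb K^L$ be a Reed–Solomon code of dimension $d$. Draw $J=M^{k-d-1/2}$ independent uniform cosets of $\mathcal R$.

- At a flagged entry, each position independently holds E with probability $1/(\xi L)$, and otherwise a uniform element of $\mathbb K$.
- Each unflagged entry receives an independent uniform index in $[J]$. The coset with that index contains exactly one word equal to $a_D$ on $D$. The entry is the point mass at that word's restriction to $\bar D$.

Let $p=p_T$ be given by Lemma C.1, applied to all these lists together. Write $q_T=\theta\mathsf F+(1-\theta)\mathsf C$ for the flagged and unflagged parts. Let $\mathsf U$ be $\mathsf C$ with its unsigned tokens replaced by independent uniform elements of $\mathbb K$.

For a schedule $G$, let $A$ be its first $k$ positions. Let $\rho$ be $\mathsf F$ with the unsigned tokens in $A$ replaced by independent uniform elements of $\mathbb K$. The ratio $\rho/\mathsf F$ depends only on $x_A$, and is at most $(1-1/(\xi L))^{-L}\le e^{2/\xi}$. Thus
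$$\rho\le\Lambda'\theta\,\mathsf F,\qquad\Lambda'=e^{2/\xi}/\theta.\tag{6}$$
We show that $\operatorname{proj}_Gq_1$ is close to $\rho$.

**Step 1: parallel decoding nearly preserves $\rho$.** Replace every unsigned token by a blank, and let $\sigma$ be the image of $\rho$. Given this image, the unsigned tokens are independent, with laws that depend only on their positions. Hence $\operatorname{KL}(\rho\|\operatorname{proj}_G\rho)=\operatorname{KL}(\sigma\|\operatorname{proj}_G\sigma)$.

Lavenant and Zanella (2025, Theorem 7) show that, for every law $\sigma$,
$$\mathbb E_G\operatorname{KL}(\sigma\|\operatorname{proj}_G\sigma)\le\frac{n-1}L\sum_iI_\sigma(x_i;x_{-i}).$$
Our $\sigma$ is exchangeable, so the bound holds for each $G$. One coordinate has entropy $h(d/L)+(d/L)\log|\mathbb F|$. Given the others, it has entropy $(d/L)\log(\theta|\mathbb F|)$. The choice of $\beta$ and Pinsker's inequality give
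$$\operatorname{TV}(\rho,\operatorname{proj}_G\rho)\le\xi.\tag{7}$$

**Step 2: fewer than $k$ positions do not show the code.** We claim that, in expectation over the list, the marginals on any $V$ with $|V|\le k-1$ satisfy
$$\mathbb E\operatorname{TV}(\mathsf C_V,\mathsf U_V)\le M^{-1/4}+e^{-\Omega(L)}.\tag{8}$$
We may assume $|V|=k-1$. By Cauchy–Schwarz, the empirical law of $R$ independent uniform draws from $s$ points is within $\frac12\sqrt{s/R}$ of uniform in expected total variation.

The variable $|D\setminus V|$ has mean at least $\beta\theta L/2$. By Hoeffding's inequality, it is at least $\beta\theta L/4$, except with probability $e^{-\Omega(L)}$. Fix such a $D$. Under both laws $(a_D,u_{D\cap V})$ is uniform. Each of its values has
$$(1-\theta)M^{b|D\setminus V|}\ge(1-\theta)M^{2L}\ge JM$$
unflagged completions. The conditional law of the index is therefore within $\frac12M^{-1/2}$ of uniform in expectation.

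With an exactly uniform index, the word of symbols would be a uniform element of one of the $J$ cosets, chosen uniformly, and would be independent of $u_{D\cap V}$. The restriction of $\mathcal R$ to $V$ has $M^{k-1-d}$ cosets in $\mathbb K^V$, and our $J$ cosets give independent uniform draws from these. So the symbols on $V$ would be within $\frac12M^{-1/4}$ of uniform in expectation. This proves (8).

**Step 3: the rows of $q_1$ are close to those of $\rho$.** If $\rho\le\Lambda'\mu$ for a law $\mu$, the triangle inequality gives
$$\mathbb E_\rho\operatorname{TV}\bigl(\mu(x_i=\cdot\mid x_V),\,q_1(x_i=\cdot\mid x_V)\bigr)\le2\Lambda'\operatorname{TV}\bigl(\mu_{V\cup\{i\}},(q_1)_{V\cup\{i\}}\bigr).\tag{9}$$

For $i\in A$, take $\mu=\theta\mathsf F+(1-\theta)\mathsf U$, as (6) permits. Since $n\ge2$, we have $|V_i\cup\{i\}|\le k-1$. By (8) and Lemma C.1, the right sides of (9) have expected sum $o(1)$.

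It remains to compare the rows of $\mu$ and $\rho$. Under $\rho$, the context $x_{V_i}$ contains no E. Except with probability $e^{-\Omega(L)}$, it also has at most $d-2$ signed tokens. Any $d-1$ letters are independent of the flag. So at such a context, the row of $\mathsf U$ equals that of $\rho$, the row of $\mathsf F$ is within $1/(\xi L)$ of it, and $\mathsf F$ has posterior weight at most $\theta$. The rows of $\mu$ and $\rho$ therefore differ by at most $\xi/L$.

For $i\notin A$, take $\mu=q_T$. The right sides of (9) sum to $O(L/|\mathbb F|)$. Under $\rho$, the symbols on $A$ are uniform, while the $J$ cosets contain at most $M^{k-1/2}$ words. Hence $\mathsf C(x_A)=0$, except with probability $M^{-1/2}$. In that case the row of $q_T$ equals that of $\mathsf F$, because $V_i\supseteq A$. It also equals that of $\rho$, because $\rho/\mathsf F$ depends only on $x_A$.

Altogether $e_G(\operatorname{cond}(q_1);\rho)\le\xi+X_G$, where $X_G\ge0$ has expectation $o(1)$. By (4), (7) and Markov's inequality, with probability $1-o(1)$ over the list,
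$$\mathbb E_G\operatorname{TV}(\rho,\operatorname{proj}_Gq_1)\le3\xi.\tag{10}$$

**Step 4: tameness and drift.** Fix a list satisfying (10). Put $\Lambda=2\Lambda'$ and $Z=\{x:\operatorname{proj}_Gq_1(x)>\Lambda q_1(x)\}$. By (6),
$$\rho(Z)\le\Lambda'q_T(Z)\le\Lambda'q_1(Z)+o(1)\le\tfrac12\operatorname{proj}_Gq_1(Z)+o(1).$$
Hence $\operatorname{proj}_Gq_1(Z)\le2\operatorname{TV}(\rho,\operatorname{proj}_Gq_1)+o(1)$, and $q_1$ is $(\Lambda,7\xi)$-tame.

Lemma C.1 gives $\psi(p)=o(1)$ and $\psi(q_1)\le\theta+o(1)$, so $|\mathcal A_1|\le\varepsilon$.

For the late list, at most $\theta L+n$ positions lie outside $A$, so $\psi(\rho)\le\xi+o(1)$. For the early list, at least $L/4$ unsigned positions lie outside $A$, so $\psi(\rho)\ge1-e^{-1/(4\xi)}\ge1-4\xi$. By (10), $|\mathcal A_2|\le\varepsilon$ in the first case and $\mathcal A_2\ge1-\varepsilon$ in the second.

**Step 5: the lists cannot be distinguished.** An algorithm making $N\le M^{L/10}$ passes looks up at most $NL|\mathbb F|$ entries. The flagged entries are the same in both lists. Until an index repeats, each new unflagged entry uses a fresh uniform coset, and so shows an independent uniform string.

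In both lists $J\ge M^{L/4}$, so an index repeats with probability at most $(NL|\mathbb F|)^2/J=o(1)$. The algorithm's advantage is therefore $o(1)$. By Step 4, an algorithm that succeeds on all teachers in the theorem would have advantage at least $1/3-o(1)$. It must make more than $M^{L/10}\ge m^{cL}$ passes. ∎
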